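\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tno}{\tau^{No}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\title{Dynamic Information Design on Networks:\\ Delaying Detectors Who Watch Each Other}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal observes when a system jumps from a good state to an absorbing bad state. He commits to a policy of private messages to $n$ forward-looking detectors, who sit on a graph, see their neighbors' alarms, and can react within the same period. The jump is declared when the alarms satisfy a monotone fusion rule. The principal monitors the alarms, selects the equilibrium, and wants a late declaration.

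For every graph, rule, prior and commonly observed sensor, we bound the delay he can cause by the value of one classical quickest detection problem. Its false-alarm penalty is given by a finite linear program that involves only the graph, the rule and the delay costs. For every graph and rule, the bound is asymptotically attained when there is no sensor, the jump is geometric with vanishing rate, and the horizon is long. Under unanimity with a common delay cost $c$, an explicit mechanism attains it exactly for every graph, prior, sensor and horizon. The network can then be delayed exactly as long as one detector with cost $c/\alpha$, where $\alpha$ is the independence number of the graph. Finally, suppose that costs are equal and that an optimally acting lone detector may raise a false alarm. Then the network is no easier to delay than one detector if and only if some clique can trigger the rule.
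\end{abstract}

\section{Introduction}\label{sec:intro}

Monitoring is rarely left to one agent. A plant is watched by several inspectors, a borrower by several lenders, and a server by the machines connected to it. The system is shut down once enough of them have raised an alarm. Often the party who knows most about its health is the one who wants it kept running. He may be unable to pay or command the monitors, but he can decide what each of them learns and when. The monitors, in turn, look ahead and watch one another.

Farhadi and Teneketzis \cite{FT} isolated the temporal side of this problem. In their model a principal (he) observes a Markov chain with an absorbing bad state, and tries to delay a single detector (she) who solves a quickest detection problem \cite{Shiryaev}. They showed that he does best by withholding information until a threshold time, randomizing once, and being truthful from then on. They offered this as a first step toward information design for multi-agent systems with long-term-optimizing agents.

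With several detectors, every alarm that the principal provokes is also a message to the neighbors, whose reactions are messages to their own neighbors. He is therefore designing the input to a game of social learning. In this paper we show that the effect of that game on his payoff is controlled by one number, which depends on neither the prior nor the horizon. Under the unanimity rule with equal costs, this leads to an exact optimal mechanism on every graph.

\subsection{Review of Related Works}

\textbf{Static information design problems.} Bayesian persuasion \cite{KG} was extended to private messages for many receivers in \cite{AB}, where the sender gains by misleading a randomly chosen coalition. Later works let messages spill over along a network \cite{KT,KTZ}, travel through shared channels \cite{BTXZ}, or leak \cite{HQY}. In \cite{Div}, some receivers are never targeted, so that the network is divided. Our optimal mechanism uses dynamic versions of both the random coalition and this division. In those papers each receiver acts once, and what she sees of the others is their signals. In ours she sees their actions, and she can wait in order to see more.

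\textbf{Dynamic information design problems.} Myopic receivers facing a Markov state are studied in \cite{Ely,RSV}, and \cite{Ely} includes a bank-run example with private messages. A single forward-looking receiver is studied in \cite{FT,ES,OSZ,Ball}. The threat of future silence, which we use, is central in \cite{Ball}, and exogenous public signals appear in \cite{OSZ}. Koh, Sanguanmoo and Zhong \cite{KSZ} give a general duality theory for one receiver who chooses when to stop, in which obedience is priced by a multiplier that increases over time. Several forward-looking receivers, or types of receiver, appear in \cite{SSS,KS}, where they are addressed by public messages. We know of no earlier exact solution with private messages and forward-looking receivers who observe each other on an arbitrary graph.

\textbf{Techniques.} Our sharing schemes are multipliers in the spirit of \cite{KSZ} that also respond to neighbors' alarms. They resemble the cross-monotonic cost shares of \cite{MS}. The scheme for unanimity comes from the ordering proof of the Caro--Wei bound \cite{AS}. We remove calendar time from the multipliers by Ramsey's theorem, much as \cite{NS} removes identifiers from local algorithms. The related problem of hiding the order of moves from players who have clocks is studied in \cite{JSC}.

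\subsection{Contribution}

Throughout, the principal has commitment power, sees all alarms, and selects the equilibrium. The detectors can react to their neighbors within a period, and any sensor they have is seen by everybody. We attach an index $B$ to the graph, the fusion rule and the delay costs, and prove the following.
\begin{enumerate}
\item No mechanism delays the network by more than the optimal delay of one detector with cost $1/B$.
\item For every graph, rule and cost vector, $B$ is the smallest constant with this property. The bound is attained in the limit of rare jumps and long horizons in the sensor-free model of \cite{FT}.
\item Under unanimity with a common cost $c$, we have $B=\alpha(G)/c$, and we give a mechanism that is exactly optimal for every prior, sensor and horizon.
\item With a common cost, and if a lone detector's optimal rule may raise a false alarm, the principal gains nothing from facing a network exactly when some clique can trigger the rule.
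\end{enumerate}
We do not determine the exact value for general rules, or for unequal costs, at a fixed prior.

\subsection{Organization of the Paper}

Section \ref{sec:model} describes the model, and Section \ref{sec:problem} states the design problem. Section \ref{sec:solution} contains the main theorem and the steps of its proof. Section \ref{sec:discussion} discusses consequences, including the clique criterion, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Model}\label{sec:model}

There are periods $t=1,\dots,T$. The system jumps to the bad state at a random time $\theta\in\{1,\dots,T+1\}$, where $\theta=T+1$ means that it never does. A common sensor produces readings $y_1,\dots,y_T$ in a finite set, and $\F_t$ denotes the $\sigma$-field generated by $y_1,\dots,y_t$. The joint law of $\theta$ and the readings is arbitrary and commonly known. The model of \cite{FT} has no sensor (constant readings) and the prior
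\begin{equation}\label{eq:prior}
\P(\theta>t)=\mu(1-q)^{t-1},\qquad 1\le t\le T .
\end{equation}

The detectors $\N=\{1,\dots,n\}$ are the vertices of an undirected graph $G$, and $N_i$ is the set of neighbors of $i$. A \emph{fusion rule} classifies the subsets of $\N$ as \emph{winning} or \emph{losing}. The set $\N$ is winning, the empty set is losing, and supersets of winning sets are winning. Under \emph{unanimity} only $\N$ is winning.

At the start of period $t$ everybody sees $y_t$, and the principal also learns whether $\theta\le t$. The period then runs through rounds $1,2,\dots$, which take no time. In each round the principal sends a private message to every silent detector, who then either stays silent or raises an irreversible alarm. An alarm is seen, before the next round, by the principal and by the detector's neighbors.

The jump is declared, and the process ends for everybody, as soon as the detectors who have alarmed form a winning set. Let $\sigma$ be the period in which this happens, with $\sigma=T+1$ if it never does. Let $\tau_i$ be the period of $i$'s alarm, or $\sigma$ if she raises none. The principal's utility is $\sigma-1$. Detector $i$ has a delay cost $c_i>0$ and pays
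\begin{equation}\label{eq:cost}
J_i(\tau_i)=\ind{\tau_i<\theta}+c_i(\tau_i-\theta)^+ .
\end{equation}

\begin{remark}
The rounds express the assumption that news of an alarm travels fast compared with the evolution of the system. A similar device is used for exit waves in \cite{AY}. There are at most $n$ alarms, so only finitely many rounds contain one. For $n=1$ the payoffs are those of \cite{FT}.
\end{remark}

\section{The Dynamic Information Design Problem}\label{sec:problem}

\subsection{Problem Formulation}

A \emph{mechanism} specifies the joint distribution of each round's messages, given everything the principal has seen and done. He announces it in advance and is committed to it. An \emph{equilibrium} is a Bayesian Nash equilibrium of the resulting game among the detectors. The principal's problem is to find
\begin{equation}\tag{\textbf{P}}\label{eq:P}
\Delta^*=\sup\ \E[\sigma-\theta],
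\end{equation}
where the supremum is over all mechanisms and their equilibria. His optimal utility is then $\E\theta-1+\Delta^*$.

The mechanisms we construct recommend actions. Such a mechanism is \emph{obedient} if following the recommendations is an equilibrium. Any deviation can be decomposed according to its first disobedience. It is therefore enough to check, at each information set reached under obedience, that obeying forever is at least as good as disobeying now and continuing arbitrarily.

Our benchmark is the classical problem without a principal. For $b>0$ let
\begin{equation}\label{eq:D}
D(b)=\min_\rho\ \big\{\E(\rho-\theta)^++b\,\P(\rho<\theta)\big\},
\end{equation}
where $\rho$ ranges over the \emph{sensor stopping times}, that is, the $(\F_t)$-stopping times with values in $\{1,\dots,T+1\}$. Thus $cD(1/c)$ is the Bayes risk of a lone detector with cost $c$. Put $\pi_t=\P(\theta\le t\mid\F_t)$ and $V^b_{T+1}=0$, and define
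\begin{equation}\label{eq:DP}
U^b_t=\pi_t+\E[V^b_{t+1}\mid\F_t],\qquad V^b_t=\min\{b(1-\pi_t),\,U^b_t\}.
\end{equation}
By dynamic programming, $D(b)=\E V_1^b$. When all costs equal $c$, let $\tno$ be the first $t$ with $(1-\pi_t)/c<U_t^{1/c}$, or $T+1$ if there is none. This is the latest optimal alarm time of a detector who has only the sensor.

\subsection{Features of the Problem}

Consider unanimity with equal costs. If there were no edges, the principal could tell the truth to all detectors but one, chosen at random. Each would bear only a fraction $1/n$ of the delay. On a connected graph this fails, because the first truthful alarm spreads to everybody within the period.

To contain that cascade, the principal must make some alarms unreliable. This creates a second difficulty: a detector who is asked to raise an unreliable alarm would like to wait and see what her neighbors do. Thus recommendations to alarm, which are automatically obeyed at the optimum of \cite{FT}, now need incentives too. An upper bound, moreover, must cover every equilibrium of the learning game under every mechanism.

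\section{An Optimal Sequential Information Disclosure Mechanism}\label{sec:solution}

We need three definitions. A \emph{losing sequence} is a possibly empty list $x=(x_1,\dots,x_r)$ of distinct detectors who form a losing set. It records the order of the alarms so far. For $i\notin x$, the \emph{view} $x|_i$ is the subsequence of $x$ formed by the neighbors of $i$. Every view is itself a losing sequence.

\begin{definition}\label{def:B}
A \emph{sharing scheme} assigns a weight $w_i(v)\ge0$ to each detector $i$ and each of her views $v$, with $w_i(v)\le w_i(v')$ whenever $v$ is a prefix of $v'$. The \emph{index} $B$ is the least $b$ for which some sharing scheme satisfies
\begin{equation}\label{eq:B}
\sum_{i\notin x}c_i\,w_i(x|_i)\ge1
\quad\text{and}\quad
\sum_{i\notin x}w_i(x|_i)\le b
\qquad\text{for every losing sequence }x .
\end{equation}
\end{definition}

This is a finite linear program, and $w_i\equiv1/c_i$ shows that it is feasible.

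\begin{definition}\label{def:Z}
The \emph{$b$-deadline} $Z$ is generated with private coins as follows. If it has not occurred before period $t$, it occurs in period $t$ with probability $1-\gamma_t$, where $\gamma_t=V^b_t/U^b_t$ and $0/0=1$. If it never occurs, $Z=T+1$.
\end{definition}

\begin{definition}\label{def:fire}
Let all costs equal $c$, and let $b\ge1/c$. A \emph{$b$-firebreak} is a set $R\subseteq\N$ together with a random subset $Y\subseteq R$ such that
\begin{itemize}
\item $Y$ is a union of connected components of the induced graph $G[R]$;
\item $\N\setminus Y$ is losing;
\item $\P(i\in Y)\le1/(bc)$ for every $i$.
\end{itemize}
In the corresponding \emph{firebreak mechanism}, the principal secretly draws $Y$, independently of everything else, and runs a secret $b$-deadline $Z$. He recommends silence except as follows.
\begin{enumerate}
\item In round 1 of period $\tno$, he asks all detectors outside $R$ to alarm, whatever the state.
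\item If anybody has disobeyed by the end of that round, he says so and never speaks again. The detectors then rely on the sensor alone.
\item Otherwise he announces the jump, and recommends an alarm, to $R\setminus Y$ in round 2 of period $\theta\vee\tno$ and to $Y$ in round 2 of period $\theta\vee Z$.
\end{enumerate}
Here $\vee$ denotes the maximum, and nothing is sent in period $T+1$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix any graph, fusion rule and delay costs, and let $B$ be their index.
\begin{enumerate}
\item[(a)] For every prior, sensor and horizon, $\Delta^*\le D(B)$.
\item[(b)] Suppose that there is no sensor and that the prior is \eqref{eq:prior}, with $\mu\in(0,1]$ fixed. As $q\to0$ with $T\ge1/q$, both $\Delta^*$ and $D(B)$ tend to $\mu B$. In particular, no smaller constant can replace $B$ in (a).
\item[(c)] Under unanimity, $B=\max_I\sum_{i\in I}1/c_i$, where $I$ ranges over the independent sets of $G$. If in addition all costs equal $c$, then for every prior, sensor and horizon,
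\[
\Delta^*=D\big(\alpha(G)/c\big),
\]
where $\alpha(G)$ is the independence number. This value is attained by the firebreak mechanism in which $b=\alpha(G)/c$, $R$ is a maximum independent set, and $Y$ consists of one uniformly chosen member of $R$.
\end{enumerate}
\end{theorem}

For $n=1$ with the prior \eqref{eq:prior} and no sensor, part (c) recovers the optimal value found in \cite{FT}.

\medskip
\noindent\textbf{Outline of the proof of Theorem \ref{thm:main}.}
In the first step we turn a sharing scheme into a family of deviations that each detector can carry out from her own observations. Adding the resulting equilibrium inequalities gives (a), with no need to compute anybody's beliefs. In the second step we analyze firebreak mechanisms and prove (c). In the third step we let the principal stage false alarms at widely separated random dates, and show that sharing schemes are then the only obstacle he faces. This gives (b).

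\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.} The lemmas below are proved in the appendices.

\medskip
\noindent\textbf{Step 1.} The deviations have the form ``alarm as soon as my weight exceeds $\lambda$.''

\begin{lemma}\label{lem:upper}
In every equilibrium of every mechanism, and for every sensor stopping time $\rho$,
\[
\E\big(\sigma-(\rho\vee\theta)\big)^+\le B\,\P(\rho<\theta).
\]
\end{lemma}

We have $\sigma-\theta\le(\rho-\theta)^++(\sigma-(\rho\vee\theta))^+$. Taking expectations and minimizing over $\rho$ proves (a).

\medskip
\noindent\textbf{Step 2.} We first record the properties of the deadline.

\begin{lemma}\label{lem:deadline}
The $b$-deadline satisfies $\E(Z-\theta)^+=D(b)$ and
\begin{equation}\label{eq:Z}
\E\big[(Z-(t\vee\theta))^+\mid\F_t\big]=\gamma_1\cdots\gamma_{t-1}V^b_t\le b(1-\pi_t),\qquad 1\le t\le T .
\end{equation}
If all costs equal $c$ and $b\ge1/c$, then $Z\ge\tno$.
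\end{lemma}

\begin{lemma}\label{lem:fire}
For any fusion rule, the mechanism of a $b$-firebreak is obedient and achieves $\E[\sigma-\theta]=D(b)$.
\end{lemma}

\begin{lemma}\label{lem:alpha}
Under unanimity, $B=\max_I\sum_{i\in I}1/c_i$ over the independent sets $I$ of $G$.
\end{lemma}

The pair $(R,Y)$ in part (c) is an $(\alpha(G)/c)$-firebreak. So Lemmas \ref{lem:fire} and \ref{lem:alpha}, together with (a), prove (c).

\medskip
\noindent\textbf{Step 3.} Fix an integer $H$. A \emph{schedule} is a vector $s\in\{1,\dots,H+1\}^{\N}$ of alarm \emph{stages} such that $\{i:s_i<\bar s\}$ is losing, where $\bar s=\max_i s_i$. Let $\Sigma$ be the set of schedules, and let $\Sigma_g$ consist of those with $\bar s=H+1$. For a stage $a<s_i$, the \emph{cell}
\[
C(i,a,s)=\{s'\in\Sigma:\ s'_i>a,\ \min(s'_j,a+1)=\min(s_j,a+1)\text{ for all }j\in N_i\}
\]
consists of the schedules that $i$ cannot tell from $s$ after stage $a$. Raising every entry of $s$ that exceeds $a$ to $H+1$ produces a member of $C(i,a,s)\cap\Sigma_g$. We call it the \emph{completion} of $s$ after $a$.

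Let $u$ and $g$ be probability distributions on $\Sigma$ and $\Sigma_g$. They will be used in the bad and the good state, respectively. Let $B_H$ be the value of the linear program
\begin{equation}\label{eq:LP}
\begin{aligned}
\max_{u,g}\quad&\sum_{s}u(s)(\bar s-1)\\
\text{subject to}\quad& c_i\sum_{s\in C}u(s)(s_i-a)\le\sum_{s\in C,\ s_i=H+1}g(s)\quad\text{for every cell }C=C(i,a,\cdot).
\end{aligned}
\end{equation}
The program is feasible, because the schedule $(1,\dots,1)$ lies in no cell.

\begin{lemma}\label{lem:ramsey}
$\sup_H B_H\ge B$.
\end{lemma}

\begin{lemma}\label{lem:implement}
In the setting of part (b), $\liminf\Delta^*\ge\mu B_H$ for every $H$.
\end{lemma}

These two lemmas give $\liminf\Delta^*\ge\mu B$. Taking $\rho=1$ in \eqref{eq:D} gives $D(b)\le\mu b$ for every $b$, so (a) yields $\Delta^*\le D(B)\le\mu B$. This proves (b) and completes the proof. \hfill$\Box$

\section{Results and Discussion}\label{sec:discussion}

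In this section all costs equal $c$. The choice $R=Y=\N$ is a $(1/c)$-firebreak, so the principal can always obtain the single-detector delay $D(1/c)$.

\medskip
\noindent\textbf{Feature 1: false alarms are indispensable.} With one detector it is optimal never to recommend an alarm in the good state \cite[Lemma 3]{FT}. On a connected graph, this restriction forfeits the entire gain from facing many detectors.

To see this, consider an equilibrium with $\tau_i\ge\theta$ for all $i$. By copying the alarm of a neighbor $j$, detector $i$ would save $c(\tau_i-\tau_j)^+$. Hence neighbors stop in the same period, and $\sigma=\tau_1$. Detector 1 could also stop at $\min(\tau_1,\tno)$, at an expected cost of at most $cD(1/c)$. Therefore $\E[\sigma-\theta]\le D(1/c)$.

\medskip
\noindent\textbf{Feature 2: the size and complexity of the gain.} Take unanimity, the prior \eqref{eq:prior} with $0<q<1$, and no sensor. For $r<T$, the objective in \eqref{eq:D} at $\rho=r+1$ equals
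\[
r+\mu(1-q)^r(b+1/q)-\mu/q .
\]
As long as the minimum is interior, dividing $b+1/q$ by $1-q$ raises it by exactly one. So, for small $c$ and then large $T$, the gain $\Delta^*-D(1/c)$ is within one period of
\[
\frac{1}{|\ln(1-q)|}\,\ln\frac{\alpha(G)q+c}{q+c}.
\]
If instead $q=0$, $\mu=1/2$, $c=1$ and $T=n$, then $\Delta^*=\alpha(G)/2$. For every $\varepsilon>0$, it is NP-hard to approximate $\alpha(G)$ within a factor $n^{1-\varepsilon}$ \cite{Zuck}. The same is therefore true of $\Delta^*$.

\medskip
\noindent\textbf{Feature 3: planar networks give almost no protection.} Suppose that the jump is declared when fewer than $m$ detectors are silent, and that $m/n\to\delta\in(0,1)$. The constant weights $1/(mc)$ give $B\le n/(mc)$ on every graph. If there are no edges, taking $R=\N$ and a uniformly random $m$-set $Y$ attains $D(n/(mc))$.

In a planar graph, one can delete $O(n^{3/4})$ vertices so that every component of the remainder $R$ has at most $\sqrt n$ vertices \cite{LT}. Arrange $R$ on a circle, component by component, and let $Y$ be the union of the components that meet a uniformly random arc of $m$ vertices. Then $\P(i\in Y)\le(m+\sqrt n)/|R|$. Since $D(\beta b)\ge\beta D(b)$ for $\beta\le1$, Lemma \ref{lem:fire} gives
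\[
\Delta^*=(1-o(1))\,D\big(n/(mc)\big),
\]
uniformly over priors, sensors and horizons. Asymptotically, the principal does as well as if there were no edges.

\medskip
\noindent\textbf{Feature 4: which networks are immune.} The next theorem holds for every fusion rule and involves no limit.

\begin{theorem}\label{thm:immune}
Let all costs equal $c$, and let the prior, sensor and horizon be such that $\P(\tno<\theta)>0$. Then $\Delta^*=D(1/c)$ if and only if some clique of $G$ is winning.
\end{theorem}

The assumption is necessary for the criterion to have content. If $\P(\tno<\theta)=0$, then $D(B)\le\E(\tno-\theta)^+=D(1/c)$, and every network is immune.

When no clique is winning, the proof uses alarms that are correlated with the state, in such a way that the pattern seen by a silent detector tells her nothing beyond what her own message does. This can beat every firebreak. Consider the 4-cycle with the 3-out-of-4 rule. Every firebreak has $Y=R$ and gains nothing. However, $B=5/(4c)$.

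For the upper bound, give a detector weight $1/(4c)$ before she sees an alarm and $1/(2c)$ afterwards. For the lower bound, fix any scheme and consider the total weight of the silent detectors. Its sum over the four single alarms equals its sum over five other sequences: the empty one and the four adjacent pairs. Hence $4B\ge5/c$.

\section{Conclusion}\label{sec:conclusion}

We bounded the delay that an informed principal can impose on a network of forward-looking detectors by a single quickest detection problem, in which the network enters only through the index $B$. The bound is exact under unanimity with equal costs. For every network and rule, it is asymptotically exact for rare geometric jumps without a sensor. That limit rests on Ramsey's theorem and comes with no useful rate. The exact value for general rules at a fixed jump rate remains open, as does the case of networked detectors with private sensors.

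\appendix

\section{Proof of Lemma \ref{lem:upper}}

Fix an equilibrium and a scheme satisfying \eqref{eq:B} with $b=B$. Order the alarms by period, then by round, then by label. For $t<\sigma$, let $x^t$ be the losing sequence of the alarms raised by the end of period $t$. A silent detector can compute her current view at every round. For $t<\tau_i$ put
\[
W_i(t)=w_i(x^t|_i)\,\ind{t\ge\rho},
\]
which is nondecreasing in $t$.

For $\lambda\ge0$, consider the following deviation by $i$. She follows her equilibrium strategy, but she also alarms at the first round of a period $t\ge\rho$ in which the weight of her current view exceeds $\lambda$. Until she does so, play coincides with equilibrium play. Her weight only increases during a period, and it reaches its end-of-period value after finitely many rounds. So she now stops in the first period $t<\tau_i$ with $W_i(t)>\lambda$, or in period $\tau_i$ if there is none.

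By \eqref{eq:cost}, $J_i(t+1)-J_i(t)=c_i\ind{\theta\le t}-\ind{\theta=t+1}$. The deviation is not profitable, so
\[
\E\sum_{t<\tau_i}\ind{W_i(t)>\lambda}\big(c_i\ind{\theta\le t}-\ind{\theta=t+1}\big)\le0 .
\]
Integrating over $\lambda\ge0$ and summing over $i$ gives
\[
\E\sum_{\rho\le t<\sigma}\ind{\theta\le t}\sum_{i\notin x^t}c_iw_i(x^t|_i)
\ \le\
\E\sum_{\rho\le t<\sigma}\ind{\theta=t+1}\sum_{i\notin x^t}w_i(x^t|_i).
\]
By \eqref{eq:B}, the left side is at least $\E(\sigma-(\rho\vee\theta))^+$, and the right side is at most $B\,\P(\rho<\theta)$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:deadline}}

Let $\Gamma_t=\gamma_1\cdots\gamma_t$, with $\Gamma_0=1$. This variable is $\F_t$-measurable, and it equals the probability that $Z>t$ given $\theta$ and all the readings. Hence the left side of \eqref{eq:Z} is
\[
\E\Big[\sum_{l=t}^T\ind{\theta\le l}\Gamma_l\,\Big|\,\F_t\Big]=\E\Big[\sum_{l=t}^T\pi_l\Gamma_l\,\Big|\,\F_t\Big].
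\]
By backward induction, this equals
\[
\Gamma_t\big(\pi_t+\E[V^b_{t+1}\mid\F_t]\big)=\Gamma_{t-1}\gamma_tU^b_t=\Gamma_{t-1}V^b_t .
\]
This proves \eqref{eq:Z}, and the case $t=1$ gives $\E(Z-\theta)^+=D(b)$.

If $bc\ge1$, backward induction in \eqref{eq:DP} gives $U^b_t\le bc\,U_t^{1/c}$. For $t<\tno$ we thus have $U^b_t\le b(1-\pi_t)$, so $\gamma_t=1$. Hence $Z\ge\tno$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:fire}}

Suppose that everybody obeys. Since $Z\ge\tno$, nobody alarms later than the members of $Y$. Since $\N\setminus Y$ is losing, $\sigma=\theta\vee Z$. Lemma \ref{lem:deadline} then gives $\E[\sigma-\theta]=D(b)$. It remains to check obedience.

Let $i\notin R$. If she stays silent beyond round 1 of period $\tno$, the principal never releases any information to anybody. So under each of her pure strategies she stops at a sensor stopping time. Among these, $\tno$ is optimal.

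Let $i\in R$. Once the jump is announced to her, alarming is optimal. Her neighbors outside $R$ alarm at $\tno$. Her neighbors inside $R$ lie in her component, so they hear the announcement in the same round as she does. The process does not end before that round. Until then, therefore, all her observations are functions of the readings. It suffices to compare her obedient time $\tau_i$ with $\min(\tau_i,\rho)$ for sensor stopping times $\rho$.

Since $\tau_i\ge\tno$, replacing $\rho$ by $\rho\vee\tno$ lowers her cost by $J_i(\min(\rho,\tno))-J_i(\tno)$. This has nonnegative mean, so we may assume $\rho\ge\tno$. Then
\[
J_i(\min(\tau_i,\rho))-J_i(\tau_i)=\ind{\rho<\theta}-c\,\ind{i\in Y}\big(Z-(\rho\vee\theta)\big)^+ .
\]
By \eqref{eq:Z} and the independence of $Y$, the mean of the right side is at least $(1-bc\,\P(i\in Y))\,\P(\rho<\theta)\ge0$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:alpha}}

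Set $w_i(v)=1/c_i$ if $v$ contains every neighbor of $i$ with a smaller label, and $w_i(v)=0$ otherwise. This is a sharing scheme. After any losing sequence, the silent detectors with positive weight form an independent set, which contains the silent detector with the smallest label. So \eqref{eq:B} holds with $b=\max_I\sum_{i\in I}1/c_i$.

Conversely, take any scheme satisfying \eqref{eq:B} and any nonempty independent set $I$. Let $x$ list $\N\setminus I$. For $i\in I$, appending $I\setminus\{i\}$ to $x$ gives a losing sequence in which only $i$ is silent, and her view is still $x|_i$. Hence $c_iw_i(x|_i)\ge1$. The second inequality of \eqref{eq:B} at $x$ now gives $b\ge\sum_{i\in I}1/c_i$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:ramsey}}

Let $\bar c=\max_ic_i$, and fix $\eta>0$ with $(n\bar c+1)\eta<1$. Choose an integer $L\ge2$ with $(1+\bar c)B\le\eta(L-1)$. Let $H=L^M$, where $M$ is chosen below. We show that $B_H\ge(1-(n\bar c+1)\eta)B$. We may assume that $B_H\le B$.

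\medskip
\noindent\textbf{The dual program.} Let $z(i,a,s)\ge0$ be optimal multipliers for the cell constraints of \eqref{eq:LP}. Thus $z(i,a,s)$ depends on $s$ only through $C(i,a,s)$. For $a<s_i$ put $W_i(a,s)=\sum_{a'\le a}z(i,a',s)$. This quantity is nondecreasing in $a$. It depends on $s$ only through which neighbors of $i$ alarm at which stages up to $a$.

Since $\sum_{a<s_i}z(i,a,s)(s_i-a)=\sum_{a<s_i}W_i(a,s)$, linear programming duality gives $B_H=\kappa+b$, where
\[
\kappa=\max_{s\in\Sigma}\sum_{a<\bar s}\Big(1-\sum_{i:\,s_i>a}c_iW_i(a,s)\Big),
\qquad
b=\max_{s\in\Sigma_g}\sum_{i:\,s_i=H+1}W_i(H,s).
\]
The schedule $(1,\dots,1)$ shows that $\kappa\ge0$. Hence $\kappa\le B$ and $b\le B_H\le B$. Comparing $s$ with its completion after $a$ gives
\begin{equation}\label{eq:load}
\sum_{i:\,s_i>a}W_i(a,s)\le b\qquad\text{for all }s\in\Sigma\text{ and }a<\bar s .
\end{equation}

\medskip
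\noindent\textbf{Removing the dates.} Let $Q=\{L,L^2,\dots,L^M\}$. Take a view $v=(j_1,\dots,j_r)$ of $i$, so that $r\le n-1$, and stages $a_1<\dots<a_{r+1}$ in $Q$. Let $s$ be the schedule with $s_{j_l}=a_l$ for each $l\le r$ and all other entries equal to $a_{r+1}$. Let $f_{i,v}(a_1,\dots,a_{r+1})$ be $W_i(a_{r+1}-1,s)$ rounded down to a multiple of $\eta$.

Color each $(r+1)$-subset of $Q$ by the list of the values $f_{i,v}$, over all $i$ and all views $v$ of length $r$. By \eqref{eq:load} these values lie in $[0,B]$, so the number of colors is bounded independently of $M$.

Ramsey's theorem \cite{Ramsey} states that if the $k$-subsets of a large enough set are colored with a given number of colors, then some subset of any prescribed size has all its $k$-subsets of one color. Apply it successively for $k=1,\dots,n$. For $M$ large enough, we obtain $d_1<\dots<d_n$ in $Q$ such that each $f_{i,v}$ is constant on tuples drawn from these stages. Call this constant $w_i(v)$.

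For a losing sequence $x=(x_1,\dots,x_r)$, let $s^x$ be the schedule in which each $x_l$ alarms at stage $d_l$ and everybody else at stage $d_{r+1}$. By construction,
\begin{equation}\label{eq:round}
w_i(x|_i)\text{ is }W_i(d_{r+1}-1,s^x)\text{ rounded down to a multiple of }\eta,\qquad i\notin x .
\end{equation}

\medskip
\noindent\textbf{The extracted scheme.} Suppose that a view $v'$ extends a view $v$ of length $r$ by one detector. Then
\[
W_i(d_{r+1}-1,s^v)=W_i(d_{r+1}-1,s^{v'})\le W_i(d_{r+2}-1,s^{v'}).
\]
By \eqref{eq:round}, $w_i(v)\le w_i(v')$, so $w$ is a sharing scheme. By \eqref{eq:load} and \eqref{eq:round}, $\sum_{i\notin x}w_i(x|_i)\le b$ for every losing $x$.

Now fix a losing $x$ of length $r$. Put $\Lambda=\sum_{i\notin x}c_iw_i(x|_i)$ and $d_0=1$, and evaluate the sum defining $\kappa$ at $s^x$. Each stage $a<d_r$ contributes at least $-\bar cB$, by \eqref{eq:load}. Each stage $d_r\le a<d_{r+1}$ contributes at least $1-\Lambda-n\bar c\eta$, by \eqref{eq:round} and monotonicity in $a$. Therefore
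\[
(d_{r+1}-d_r)(1-\Lambda-n\bar c\eta)\le\kappa+d_r\bar cB\le d_r(1+\bar c)B .
\]
Since $d_{r+1}-d_r\ge(L-1)d_r$, this gives $\Lambda\ge1-(n\bar c+1)\eta$.

Dividing $w$ by $1-(n\bar c+1)\eta$ thus yields a scheme that is feasible in Definition \ref{def:B}. Hence $B_H\ge b\ge(1-(n\bar c+1)\eta)B$. Letting $\eta\to0$ proves the lemma. \hfill$\Box$

\section{Proof of Lemma \ref{lem:implement}}

Fix $H$, an optimal solution $(u,g)$ of \eqref{eq:LP}, and $\varepsilon\in(0,1)$. Put
\[
g'(s)=(1-\varepsilon)g(s)+\varepsilon/|\Sigma_g|\quad(s\in\Sigma_g),
\qquad
u'(s)=(1-\varepsilon)^2u(s)+p\quad(s\in\Sigma).
\]
Every cell contains a completion. So, for a small enough $p>0$, the total mass of $u'$ is at most one and
\begin{equation}\label{eq:slack}
c_i\sum_{s\in C}u'(s)(s_i-a)\le(1-\varepsilon)\sum_{s\in C,\ s_i=H+1}g'(s)\qquad\text{for every cell }C=C(i,a,\cdot).
\end{equation}

Let $t_1=1$ if $\mu<1$, and $t_1=\lceil q^{-1/3}\rceil$ if $\mu=1$. Call the jump \emph{early} if $\theta\le t_1$. Put $\mu_1=\P(\theta>t_1)$ and $\ell=\lceil1/(1-\mu_1)\rceil$, and let stage $a$ begin in period $t_a=t_1+(a-1)\ell$. The length $\ell$ is constant if $\mu<1$, and $\ell\sim q^{-2/3}$ if $\mu=1$. In both cases, as $q\to0$,
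\begin{equation}\label{eq:limits}
\mu_1\to\mu,\qquad q\,t_{H+1}\to0,\qquad\E(t_1-\theta)^+\to0 .
\end{equation}
In what follows $q$ is small enough. In particular, $T-t_{H+1}\ge1/(2q)$.

\medskip
\noindent\textbf{The mechanism.} In period $t_1$ the principal secretly draws a schedule $s$. If the jump is not early, he draws it from $g'$. If it is early, he draws it so that each $s$ has joint probability $\mu_1u'(s)/\ell$, and he adds the remaining probability to $(1,\dots,1)$. This is possible because $1/\ell\le1-\mu_1$.

He asks each $i$ with $s_i\le H$ to alarm in period $t_{s_i}$. He announces an early jump to everybody in period $t_{H+1}$. He announces any later jump to everybody when it occurs, and this overrides the schedule. All these messages are sent in round 1, and otherwise he recommends silence. If somebody ignores a scheduled request to alarm, he publishes $s$ and never speaks again.

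Under obedience, $\sigma=\theta$ if the jump is not early, because $s\in\Sigma_g$. If it is early, $\sigma-\theta\ge\ell(\bar s-1)$. Hence
\begin{equation}\label{eq:payoff}
\E[\sigma-\theta]\ge\mu_1(1-\varepsilon)^2B_H .
\end{equation}

\medskip
\noindent\textbf{Obedience.} After an announcement, and from period $t_{H+1}$ on, obeying entails no further cost. Three cases remain.

\emph{Detector $i$ is told to stay silent in a period $t$ with $t_a\le t<t_{a+1}$, where $a\le H$.} From round 2 on, she knows a cell $C$ of stage $a$, and she knows that either the jump was early or $\theta>t$. If it was early, alarming now saves her at most $c_i\ell(s_i-a)$. If $\theta>t$, alarming now costs her one, while obeying costs at most one, and nothing when $s_i=H+1$. Weighted by joint probabilities, her gain from alarming is at most
\[
\mu_1c_i\sum_{s\in C}u'(s)(s_i-a)-\mu_1(1-q)^{t-t_1}\sum_{s\in C,\ s_i=H+1}g'(s).
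\]
This is nonpositive by \eqref{eq:slack} and \eqref{eq:limits}. In round 1 her information is a disjoint union of such cells, and we add the inequalities.

\emph{Detector $i$ is asked to alarm in a period $t=t_a$, where $a\le H$.} If she refuses, nobody receives any information beyond $s$. Condition on $s$ and on the event that the jump was early or $\theta>t$. Her eventual stopping period $t'\ge t$ is then independent of $\theta$. The conditional probability of an early jump is at least $p'=\mu_1p/\ell$, and $p'/q\to\infty$.

For $t'\le T$, the conditional probability of $t<\theta\le t'$ is at most $q(t'-t)$. So waiting until $t'$ raises her expected cost by at least $(c_ip'-q)(t'-t)\ge0$. Waiting until $T+1$ raises it by at least $c_ip'/(2q)-1\ge0$.

\emph{Detector $i$ is told to stay silent in a period $t<t_1$.} She has no information, and alarming costs $\P(\theta>t)\ge\mu_1$. Let $g_i$ be the $g'$-probability that $s_i=H+1$, so that $g_i\ge\varepsilon/|\Sigma_g|$. Summing \eqref{eq:slack} over her cells of stage 1 shows that obeying costs at most
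\[
c_i\E(t_1-\theta)^++\mu_1(1-g_i)+\mu_1(1-\varepsilon)g_i .
\]
By \eqref{eq:limits}, this is less than $\mu_1$.

\medskip
The mechanism is therefore obedient for small $q$. In \eqref{eq:payoff}, let $q\to0$ and then $\varepsilon\to0$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:immune}}

Suppose that a clique $K$ is winning. Give $i\in K$ weight $1/c$ once all members of $K$ with smaller labels have alarmed, and let all other weights be zero. After any losing sequence, exactly one silent detector has positive weight. So $B\le1/c$. By Theorem \ref{thm:main}(a), and Lemma \ref{lem:fire} with $R=Y=\N$, we get $\Delta^*=D(1/c)$.

Now suppose that all cliques are losing. We count the empty set as a clique.

\medskip
\noindent\textbf{A signed measure that silent detectors cannot see.} For a clique $A$, let
\[
\nu(A)=\sum_{\text{cliques }K\supseteq A}(-1)^{|K\setminus A|}.
\]
For a set function $\phi$, write $\hat\phi(K)=\sum_{A\subseteq K}(-1)^{|K\setminus A|}\phi(A)$. Then $\sum_A\nu(A)\phi(A)=\sum_K\hat\phi(K)$, where both sums run over cliques. Taking $\phi\equiv1$ shows that $\nu$ has total mass one.

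Fix $i$ and $X\subseteq N_i$, and let $\phi$ be the indicator of $E_{i,X}=\{A:\ i\notin A,\ A\cap N_i=X\}$. If $K$ contains a vertex outside $N_i\cup\{i\}$, then $\hat\phi(K)=0$, because $\phi$ does not depend on that vertex. The remaining cliques come in pairs $K$ and $K\cup\{i\}$, with $K\subseteq N_i$. Since $\phi$ vanishes on sets containing $i$, we have $\hat\phi(K\cup\{i\})=-\hat\phi(K)$. Hence $\nu(E_{i,X})=0$.

Let $g$ be the uniform distribution on cliques. For small $\varepsilon>0$, the measure $u=(g+\varepsilon\nu)/(1+\varepsilon)$ is a probability distribution, and
\begin{equation}\label{eq:invisible}
u(E_{i,X})=g(E_{i,X})/(1+\varepsilon)\qquad\text{for all }i\text{ and }X .
\end{equation}

\medskip
\noindent\textbf{The mechanism.} By assumption, there is a history of readings $e=(y_1,\dots,y_{t_0})$ of positive probability on which $\tno=t_0\le T$ and $\pi_{t_0}<1$. Take $b=1/c$, and write $\pi$, $U$ and $\gamma$ for the values of $\pi_{t_0}$, $U^b_{t_0}$ and $\gamma_{t_0}$ at $e$.

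We have $1-\pi<cU$, so $\gamma=(1-\pi)/(cU)$ lies in $(0,1)$. Also $\pi>0$, since $\pi=0$ would give $cU\le1$. We can therefore choose $\gamma'\in(\gamma,1]$ with
\begin{equation}\label{eq:gamma}
c\gamma'\Big(U-\frac{\varepsilon\pi}{1+\varepsilon}\Big)\le1-\pi .
\end{equation}

The principal runs the $(1/c)$-deadline $Z$, with $\gamma'$ in place of $\gamma$ at $e$. He announces the jump to everybody in round 2 of period $\theta\vee Z$. In addition, at $e$ he draws a clique $A$, from $u$ if $\theta\le t_0$ and from $g$ otherwise, and in round 1 he asks its members to alarm. If one of them refuses, he publishes $A$ and never speaks again. At all other times he recommends silence.

All cliques are losing, so $\sigma=\theta\vee Z$ under obedience. By the proof of Lemma \ref{lem:deadline},
\[
\E[\sigma-\theta]=D(1/c)+\P(e)(\gamma'-\gamma)U>D(1/c).
\]

\medskip
\noindent\textbf{Obedience.} After an announcement, alarming is optimal. Consider next a member of $A$. Given $e$, stopping at $t_0$ is strictly better than each of the finitely many later sensor stopping times. Conditioning also on $A$ changes the joint law of $\theta$ and the readings by $O(\varepsilon)$. So for small $\varepsilon$ she cannot gain by refusing.

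A detector who has not been asked to alarm gains $c(Z-(t\vee\theta))^+-\ind{\theta>t}$ by alarming in a period $t\ge\tno$. This variable vanishes whenever the jump has already been announced. It therefore suffices to show that its mean, given her other observations, is nonpositive.

If $e$ has not occurred, this follows from \eqref{eq:Z}. If $e$ has occurred, she also knows that $A$ lies in some $E_{i,X}$ or, in round 1 of period $t_0$, in their union over $X$. By \eqref{eq:invisible}, this knowledge multiplies the relative weight of the event $\{\theta\le t_0\}$ by $1/(1+\varepsilon)$ and changes nothing else.

For $t>t_0$, \eqref{eq:Z} still holds with $\gamma'$ in place of $\gamma$, and the reweighting only reduces the positive part of her gain. For $t=t_0$, the variable $(Z-(t_0\vee\theta))^+$ has mean $\gamma'U$ given $e$. It is at least one on the event $\{\theta\le t_0<Z\}$, which has probability $\gamma'\pi$ given $e$. Her reweighted gain is thus nonpositive by \eqref{eq:gamma}.

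Finally, before $\tno$ a detector has only the sensor, so alarming is no better than waiting and alarming at $\tno$. We have just shown that the latter is no better than obeying. The mechanism is obedient, and $\Delta^*>D(1/c)$. \hfill$\Box$

\end{document}
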